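# Online Distribution Learning with Local Privacy and Limited Expert Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online estimation of conditional distributions from locally private labels when the hypotheses are costly to evaluate. For $K$ experts and any label set, Sima, Wu, Milenkovic and Szpankowski (2024) obtained KL-risk $\tilde O(\sqrt{KT}/\epsilon)$ and averaged TV-risk $\tilde O((K/\epsilon^2T)^{1/4})$. They asked whether the latter can be reduced to $\tilde O(\sqrt{K/\epsilon^2T})$. Each of their users reports on one expert but evaluates all $K$. We determine both risks, up to logarithmic factors, when a user evaluates $\mu$ experts on average and never more than $m$. For unbounded label sets the KL-risk is
$$\tilde\Theta\Big(\min\Big\{T,\ \frac{\sqrt T}{\epsilon}\Big(\sqrt K+\frac{K}{\sqrt{\mu(m-1)}}\Big)\Big\}\Big).$$
Thus one evaluation per user gives linear risk, and the rate $\sqrt{KT}/\epsilon$ is reached when $\mu m$ is about $K$. The proposed TV rate is attainable, but only with nearly $K$ evaluations on average. The fourth-root rate cannot be improved, beyond a logarithm, while $K\le\epsilon^2T\le K^3/\mu^2$.

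## 1 Introduction

In online conditional distribution learning, a learner knows a class $\mathcal F=\{f_1,\dots,f_K\}$ of *experts*, each mapping features to distributions on $M$ labels. Nature fixes $f\in\mathcal F$. At time $t$ the learner sees a feature $x_t$ and estimates $f(x_t)$. A user then draws a label $Y_t\sim f(x_t)$ and releases an $\epsilon$-locally private report.

Sima et al. (2024) proved that the optimal cumulative KL-risk is $\tilde\Theta(\sqrt{KT}/\epsilon)$ when $M$ is unbounded. As in EXP3, their user reports a noisy log-likelihood of one random expert. That log-likelihood must first be clipped, and the clipping uses $\max_j f_j(x_t)[y]$. So every user evaluates the whole class in order to report on one of its members. If the experts are large models, this is the main cost of the protocol.

For bounded losses, an EXP3-type report needs only one evaluation. We ask how far the cost can be reduced for unbounded label sets, and what it costs to improve the total variation (TV) bound of Sima et al. A *call* to expert $j$ returns $f_j(x_t)$. A mechanism has *budget* $(\mu,m)$ if it makes at most $\mu$ calls in expectation and at most $m$ calls always. The learner is unrestricted. The case $\mu=m=K$ is the setting in which the schemes of Sima et al. operate.

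### 1.1 Results and Techniques

Throughout, $K,T\ge2$, $0<\epsilon\le1$, $1\le\mu\le m\le K$, and $n=\epsilon^2T$. The letters $c,C$ denote positive absolute constants. Put
$$\Gamma=\min\Big\{\frac{K}{\sqrt{\mu(m-1)}},\ \sqrt{\frac K\mu}\,\log M\Big\},$$
where the first entry is infinite for $m=1$. Also put $\rho=\min\{1,\rho_1,\rho_2+\rho_3\}$, where
$$\rho_1=\frac K{\sqrt{\mu n}},\qquad \rho_2=\Big(\frac Kn\Big)^{1/4},\qquad \rho_3=\min\Big\{\frac K{\sqrt{\mu mn}},\Big(\frac{K\log^2M}{\mu n}\Big)^{1/4}\Big\}.$$
Let $r_T^{\mathsf{KL}}$ and $\bar r_T^{\mathsf{TV}}$ be the minimax cumulative KL-risk and averaged TV-risk under budget $(\mu,m)$, for the worst class of $K$ experts on $M$ labels.

**Theorem 1 (Lower Bound).** *Let $M\ge8K^3$. Then:*

*(a) $r_T^{\mathsf{KL}}\ge c\min\{T,(\sqrt K+\Gamma)\sqrt T/\epsilon\}$.*

*(b) $\bar r_T^{\mathsf{TV}}\ge c\rho/\log K$.*

*Both bounds hold with a constant feature sequence, and against mechanisms that choose their calls adaptively.*

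Three consequences describe the limits on improving the scheme of Sima et al.

1. With one call, the KL-risk is $\Omega(\min\{T,\sqrt{KT}\log M/\epsilon\})$. For unbounded label sets it is linear, already when $K=2$.
2. A KL-risk of $O(\sqrt{KT}/\epsilon)$ for all $M$ and $T$ requires $\mu(m-1)=\Omega(K)$. If all users make the same number of calls, each needs $\Omega(\sqrt K)$.
3. For $K\le n\le K^3/\mu^2$, the TV-risk is $\tilde\Omega((K/n)^{1/4})$, however large $m$ is. For larger $n$ it is $\tilde\Omega(K/\sqrt{\mu n})$.

Part (a) hides a pair of experts that differ substantially, although each is almost calibrated when the other is true. A user gains little unless it calls both. Part (b) also uses a second construction, which hides a close pair among clusters of decoys of all sizes. There, even a user who calls both members cannot tell which of the close pairs it has seen is the important one.

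Both bounds are tight. The logarithmic factors below do not involve $M$.

**Theorem 2 (Upper Bound).** *For every $M\ge2$:*

*(a) $r_T^{\mathsf{KL}}\le C\log^{7/2}(KT)\min\{T,(\sqrt K+\Gamma)\sqrt T/\epsilon\}$.*

*(b) If $m\ge2$, then $\bar r_T^{\mathsf{TV}}\le C\log^{5/4}(KT)\,\rho$, and also $\bar r_T^{\mathsf{TV}}\le10\rho_1\sqrt{\log K}$.*

The mechanism replaces global clipping by contests among sampled experts. At $\mu=m=K$, part (b) gives TV-risk $O(\frac1\epsilon\sqrt{K\log K/T})$, which answers the question in Remark 1 of Sima et al. This special case uses only classical tools. Theorem 1(b) shows that its nearly linear cost is unavoidable.

### 1.2 Related Work

Wu et al. (2023) treated bounded label sets, and our use of a Bayesian mixture on privatized data follows their approach. The clipping of Sima et al. comes from the work of Gopi et al. (2020) on batch hypothesis selection. For that problem, Pour et al. (2024) gave a sample-optimal interactive protocol, and Kamath et al. (2025) gave a non-interactive agnostic protocol with $\tilde O(K^{3/2})$ queries. Those are statistical queries put to users, and they are designed with the whole class in view. Chen and Rakhlin (2025) give general bounds for interactive private learning, and Chua et al. (2026) determine the effect of the label set size in convex optimization. These works do not limit the mechanism's access to the hypotheses.

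In prediction with limited advice (Seldin et al., 2014; Kale, 2014), the restriction is on the learner and the losses are bounded. Banerjee et al. (2012) showed that locally private item clustering becomes harder when each user has rated few items, an effect related to ours.

Our first construction is a truncated form of the two-envelope paradox (see Nalebuff, 1989). The passage from private channels to bounded test functions is due to Duchi et al. (2013); see also Edmonds et al. (2020).

**Summary of contributions.** We give (i) a tight trade-off between KL-risk, the average and maximum numbers of calls, and the label set size; (ii) the corresponding trade-off for TV-risk, including the range in which the fourth-root rate is optimal; and (iii) one mechanism that attains both.

## 2 Problem Setup and Preliminaries

Logarithms are natural and $\log_+a=\max\{0,\log a\}$. We write $\langle u,p\rangle=\sum_yu(y)p(y)$, $\mathsf{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathsf H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. We use Pinsker's inequality and $\mathsf H^2\le\mathsf{KL}\le\chi^2$. We also use the following bound of Yang and Barron (1998, Lemma 4):
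$$p\le Vq\ \text{ pointwise}\quad\Longrightarrow\quad\mathsf{KL}(p,q)\le(2+\log V)\,\mathsf H^2(p,q).\tag{1}$$

### 2.1 Problem Formulation

**Definition 1.** A *mechanism with budget $(\mu,m)$* is a randomized algorithm that receives a label $y\in\mathcal Y$ and accesses the feature $x$ only through calls $j\mapsto f_j(x)$. It outputs a report, in a standard Borel space, that includes the set $S$ of experts called. For all $x$ and $y$ we require $|S|\le m$ and $\mathbb E|S|\le\mu$. The law $Q_x(\cdot|y)$ of the report must satisfy $Q_x(\cdot|y)\le e^\epsilon Q_x(\cdot|y')$ for all $x,y,y'$.

We include $S$ in the report because whoever hosts the experts can observe it. Remark 1 treats hidden calls.

As in Sima et al., mechanisms use independent private coins and do not see earlier reports. They may depend on $\mathcal F$, $t$ and $T$. The learner computes $\hat p_t$ from $x_1,\dots,x_t$ and the first $t-1$ reports. We define
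$$r_T^{\mathsf{KL}}=\sup_{\mathcal F}\ \inf\ \sup_{f\in\mathcal F,\,x_1,\dots,x_T}\mathbb E\sum_{t=1}^T\mathsf{KL}(f(x_t),\hat p_t),$$
with the infimum over learners and mechanisms of budget $(\mu,m)$. The risk $\bar r_T^{\mathsf{TV}}$ is defined in the same way with $\frac1T\sum_t\mathsf{TV}(f(x_t),\hat p_t)$.

### 2.2 From mechanisms to probes

All our lower bounds use one class. A feature is a list $x=(p_1,\dots,p_K)$ of distributions, and $f_j(x)=p_j$. A *probe* is a randomized algorithm that makes calls, receives no label, and outputs a *test* $u\in[-1,1]^{\mathcal Y}$.

**Lemma 1.** *Let $(x,I,J)$ be a random feature and pair of indices. Suppose that every probe with budget $(\mu,m)$ satisfies*
$$\mathbb E\langle u,p_I-p_J\rangle^2\le\frac1{90n}.\tag{2}$$
*If $\Pr[\mathsf{TV}(p_I,p_J)\ge d]>1/5$, then $\bar r_T^{\mathsf{TV}}\ge d/4$. If $\Pr[\mathsf H^2(p_I,p_J)\ge d]>1/5$, then $r_T^{\mathsf{KL}}\ge dT/8$.*

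*Proof.* Run a mechanism on a fixed label $y_0$. Let $\zeta(y)\in[e^{-\epsilon},e^\epsilon]$ be the density of $Q_x(\cdot|y)$ with respect to $Q_x(\cdot|y_0)$, evaluated at the resulting report. On the event $\{S=A\}$, both measures depend on $x$ only through $(p_k)_{k\in A}$. Hence $u=(\zeta-1)/(e^\epsilon-1)$ can be computed with no further calls, and this defines a probe with the same budget.

Let $Q_xp$ be the law of the report when the label has law $p$. Bounding KL by $\chi^2$ gives
$$\mathsf{KL}(Q_xp,Q_xq)\le\mathbb E\frac{\langle\zeta,p-q\rangle^2}{\langle\zeta,q\rangle}\le e^\epsilon(e^\epsilon-1)^2\,\mathbb E\langle u,p-q\rangle^2\le9\epsilon^2\,\mathbb E\langle u,p-q\rangle^2.\tag{3}$$

Use the feature $x$ in every round. By (2), (3) and independence, the divergence between the laws of all $T$ reports under $f_I$ and under $f_J$ has mean at most $1/10$. It exceeds $1/2$ with probability at most $1/5$. Fix a realization for which it is at most $1/2$ and the stated separation holds. The two laws are then within $1/2$ in total variation.

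For any prediction, the two TV losses sum to at least $\mathsf{TV}(p_I,p_J)$, and the two KL losses sum to at least $\mathsf H^2(p_I,p_J)/2$. Integrate against the minimum of the two laws, which has mass at least $1/2$. Then sum over $t$ and take the worse of the two truths. ∎

## 3 An $\Omega(\Gamma\sqrt T)$ Lower Bound

We construct $p$ and $q$ so that they give the same mass to every level set of $p$ except the two extreme ones, and likewise for the level sets of $q$.

Fix integers $g,h\ge1$ with $4Kg^22^h\le M$, and fix $0<\tau\le1/(4g)$. Put $L=gh$, $\delta=\tau/L$, and
$$N_\ell=Kg\,2^{\lceil\ell/g\rceil}\quad(1\le\ell\le L),\qquad a_\ell=\delta\sum_{k=\ell+1}^L\frac1{N_k}\quad(0\le\ell\le L).$$
Reserve a *null label* and a set $W$ of $2\sum_\ell N_\ell=4Kg^2(2^h-1)$ other labels. Partition $W$ uniformly at random into blocks $U_\ell,V_\ell$ of size $N_\ell$, for $\ell\in[L]$. Set
$$(p,q)=(a_{\ell-1},a_\ell)\ \text{ on }U_\ell,\qquad(p,q)=(a_\ell,a_{\ell-1})\ \text{ on }V_\ell,$$
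and put the remaining mass on the null label. Independently, choose a uniform pair $I\ne J$. Let $p_I=p$ and $p_J=q$, and let every other expert be the point mass at the null label.

**Lemma 2.** *The vectors $p,q$ are distributions with $\mathsf{TV}(p,q)=\tau$ and $\mathsf H^2(p,q)\ge\tau/(4g)$. Every probe with budget $(\mu,m)$ satisfies*
$$\mathbb E\langle u,p-q\rangle^2\le16\tau^2\mu\Big(\frac1{Kg^2h^2}+\frac{m-1}{K^2}\Big).$$

*Sketch of Proof.* Given only one of $p$ and $q$, the conditional mean of $p-q$ has $\ell_1$ norm $2\tau/L$. A probe finds one member of the pair with probability $O(\mu/K)$, and both with probability $O(\mu(m-1)/K^2)$. Appendix A has the full proof. ∎

*Proof of Theorem 1(a).* Take $g=1$ and
$$h=\lfloor\log_2(M/4K^2)\rfloor\ge\tfrac16\log M,\tag{4}$$
where the inequality uses $M\ge8K^3$. The bound in Lemma 2 is at most $C\tau^2/\Gamma^2$. So (2) holds for $\tau=c\min\{1,\Gamma/\sqrt n\}$, and Lemma 1 gives $r_T^{\mathsf{KL}}\ge c\min\{T,\Gamma\sqrt T/\epsilon\}$.

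The $\sqrt K$ term is the bound of Sima et al., whose Hadamard argument we recall. Let $K'=\lfloor K/2\rfloor$, and let $\chi_1,\dots,\chi_{K'}$ be distinct non-constant rows of a Sylvester–Hadamard matrix of order $N\le K$. Experts $2k-1$ and $2k$ put mass $1-\tau$ on the null label and masses $\tau(1\pm\chi_k)/N$ on $N$ other labels. Let $(I,J)$ be a uniformly chosen such pair. Then $\mathsf H^2(p_I,p_J)=2\tau$, and Bessel's inequality bounds the left side of (2) by $4\tau^2/K'$. Take $\tau=c\min\{1,\sqrt{K/n}\}$. The larger of the two bounds gives the claim. ∎

**Remark 1.** The trade-off does not depend on the calls being observable. Suppose the report need not include $S$, so that $S$ may depend on the label arbitrarily. For $M\ge\max\{8K^3,e^T\}$, the KL-risk is still at least
$$c\min\Big\{T,\ K\sqrt{\frac{T}{\epsilon\mu(m-1)}}\Big\}.$$
The proof is in Appendix B.

## 4 Pure-DP via Sampled Contests

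### 4.1 The privatization scheme

The user draws a random seed, which determines the calls. The seed and the answers determine a test $u$. The user releases the seed and a sign $Z$ with mean $\kappa u(Y)$, where $\kappa=\tanh(\epsilon/2)\ge\epsilon/3$. This is private because the seed is independent of $Y$ and $(1+\kappa)/(1-\kappa)=e^\epsilon$.

It remains to describe the tests. Write $p_k=f_k(x)$.

**Contests.** A *score* is a family of nondecreasing functions $\phi_y:[0,1]\to[0,1]$. A *contest of size $r$* draws independent uniform indices $k_1,\dots,k_r\in[K]$ and independent uniform signs $\sigma_1,\dots,\sigma_r$. Its test is $u=\sum_a\sigma_a\psi_a$, where
$$\psi_a(y)=\mathbf 1\{p_{k_a}(y)>p_{k_{a'}}(y)\text{ for all }a'\ne a\}\ \phi_y(p_{k_a}(y)).$$
At each label at most one term is nonzero, so $|u|\le1$. We use three kinds of contest.

- A *plain* contest has size $m$ and score $\phi_y=1$.
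- An *absolute* contest has size $m$ and score $\phi_y(s)=\log_+(eTMs)/\log(eTM)$.
- A *relative* contest of size $r$ first calls $r$ additional independent uniform experts. With $b(y)$ their largest likelihood at $y$, its score is
$$\phi_y(s)=\min\Big\{1,\frac{\log_+(eTKs/b(y))}{\log(eTK)}\Big\},$$
or $0$ if $b(y)=0$.

**The design test.** Call a uniform $m$-subset of the experts. The differences of their distributions span a space $V$ of dimension $d\le m-1$. Draw $u\in\{\pm1\}^{\mathcal Y}$ from a distribution satisfying
$$\|v\|_1^2\le(m-1)\,\mathbb E\langle u,v\rangle^2\qquad\text{for all }v\in V.\tag{5}$$
Such a distribution exists by the argument of Kiefer and Wolfowitz (1960). For $d\ge1$, let $\bar u$ be the orthogonal projection of $u$ onto $V$, and maximize the determinant of $G=\mathbb E\,\bar u\bar u^\top$ on $V$. First-order optimality gives $\bar u^\top G^{-1}\bar u\le d$ for every sign vector. Taking $u=\operatorname{sign}v$ gives $\|v\|_1^2=\langle\bar u,v\rangle^2\le d\,v^\top Gv$.

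**The mixture.** Let $R=\lfloor\log_2m\rfloor$. Use the plain contest, the absolute contest and the design test with probability $\mu/(4m)$ each. For each of the $R$ powers of two $r$ with $1\le r\le m/2$, use the relative contest of size $r$ with probability $1/(8rR)$. With the remaining probability, make no call and take $u=0$.

The number of calls never exceeds $m$, and its mean is at most $3\mu/4+1/4\le\mu$.

### 4.2 The learning algorithm

The learner knows $x_t$ and receives the seed, so it can reconstruct the test $u_t$. Define the seminorm $\|v\|_x=(\mathbb E\langle u,v\rangle^2)^{1/2}$, where $u$ is the random test at feature $x$.

> **Algorithm 1.** Start with uniform weights $w_1$. At time $t$:
> 1. Form $\bar p_t=\sum_jw_{t,j}f_j(x_t)$, and choose $j_t$ minimizing $\|f_j(x_t)-\bar p_t\|_{x_t}$.
> 2. Predict $\hat p_t=(1-\frac1T)f_{j_t}(x_t)+\frac1{TK}\sum_kf_k(x_t)$.
> 3. Update $w_{t+1,j}\propto w_{t,j}\,(1+\kappa Z_t\langle u_t,f_j(x_t)\rangle)$.

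**Lemma 3.** *Let $f=f_{j^*}$ be the truth, and let $D_t=\|f(x_t)-f_{j_t}(x_t)\|_{x_t}$. Then $\frac1T\sum_t\mathbb ED_t\le9\sqrt{(\log K)/n}$.*

*Proof.* Given the past and the seed, the expected increase of $\log w_{t,j^*}$ is the KL-divergence between signs with means $\kappa\langle u_t,f(x_t)\rangle$ and $\kappa\langle u_t,\bar p_t\rangle$. By Pinsker's inequality it is at least $\frac{\kappa^2}2\langle u_t,f(x_t)-\bar p_t\rangle^2$. The total increase is at most $\log K$. The choice of $j_t$ gives $D_t\le2\|f(x_t)-\bar p_t\|_{x_t}$. Hence $\sum_t\mathbb ED_t^2\le8\kappa^{-2}\log K$, and Cauchy–Schwarz finishes the proof. ∎

The next lemma converts the seminorm into statistical distances.

**Lemma 4.** *Fix $x,i,j$. Put $\Delta=p_i-p_j$, $D=\|\Delta\|_x$ and $\eta(y)=\Delta(y)^2/\max\{p_i(y),p_j(y)\}$, with $0/0=0$. There is a set $E\subseteq\mathcal Y$ such that*
$$\sum_{y\notin E}\eta(y)\le C\sqrt K\log^2(KT)\,D+\frac2T,\qquad\sum_{y\in E}\eta(y)\le4\sqrt{\frac K\mu}\log(eTM)\,D+\frac2T.\tag{6}$$
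*If $m\ge2$, then also*
$$\sum_{y\in E}|\Delta(y)|\le\frac{8KD}{\sqrt{\mu(m-1)}},\qquad\|\Delta\|_1\le\frac{2KD}{\sqrt\mu}.\tag{7}$$

*Sketch of Proof.* The set $E$ consists of the labels at which few experts reach $\max\{p_i,p_j\}$. There the better of $i$ and $j$ usually wins a contest of size $m$ that it enters. At the other labels, a sample of a suitable size contains an expert that can serve as the clipping level. Appendix C has the full proof. ∎

*Proof of Theorem 2(a).* Pointwise, $(\sqrt{p_i}-\sqrt{p_j})^2\le\eta\le|\Delta|$. Lemma 4 and convexity of $\mathsf H^2$ therefore give
$$\mathsf H^2(f(x_t),\hat p_t)\le C\big(\sqrt K\log^2(KT)+\Gamma\big)D_t+6/T.$$
Since $f(x_t)\le KT\hat p_t$, inequality (1) and Lemma 3 bound the KL-risk by
$$C\log(KT)\big(\sqrt K\log^2(KT)+\Gamma\big)\frac{\sqrt{T\log K}}\epsilon.$$
Alternatively, predicting the uniform mixture of the experts has risk at most $T\log K$. ∎

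This proof does not use the design test. For KL-risk, a call therefore only needs to return the single number $f_j(x_t)[Y_t]$.

## 5 Bounding Averaged TV-risk

The construction of Section 3 becomes easy once both members of the pair are found. For TV-risk we can also hide the pair from a user who has found it.

Let $N=K^3$ and use the labels $[N]\times\{\pm1\}$. Fix $\alpha\in(0,\pi/2]$, and put $\beta=\sin\alpha$ and $\Lambda=\sum_{a=1}^{2K}1/a$. Draw the following independently:

- colors $\gamma_1,\dots,\gamma_K\in[2K]$, with $\Pr[\gamma_k=a]=1/(a\Lambda)$;
- uniform angle vectors $\theta_0,\dots,\theta_{2K}\in(\mathbb R/2\pi\mathbb Z)^N$;
- uniform sign vectors $\xi_1,\dots,\xi_K\in\{\pm1\}^N$.

Choose a uniform pair $I\ne J$ and reset $\gamma_I=\gamma_J=0$. Define, coordinatewise,
$$\vartheta_k=\theta_{\gamma_k}+\alpha\xi_k,\qquad v_k=\cos\vartheta_k,\qquad p_k(y,s)=\frac{1+s\,v_k(y)}{2N}.$$

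**Lemma 5.** *We have $\Pr[\mathsf{TV}(p_I,p_J)\ge\beta/10]>1/5$. Every probe with budget $(\mu,K)$ satisfies*
$$\mathbb E\langle u,p_I-p_J\rangle^2\le\frac{16\Lambda\beta^4}K+\frac{132\Lambda^2\mu\beta^2}{K^2}.$$

*Sketch of Proof.* One member of the pair reveals only a component of $p_I-p_J$ of size $\beta^2$. With the harmonic color distribution, a set of $r$ experts contains on average $\Omega(r/\Lambda^2)$ color classes of size two, for every $r\ge2$. These look like the planted pair and have nearly orthogonal differences, so a single test must be shared among them. Appendix D has the full proof. ∎

*Proof of Theorem 1(b).* Lemmas 1 and 5, with $\beta=(c/\Lambda)\min\{1,\rho_1,\rho_2\}$, give
$$\bar r_T^{\mathsf{TV}}\ge c\min\{1,\rho_1,\rho_2\}/\log K.$$

Next use Lemma 2 with $h$ as in (4), $\tau=c\min\{1,\rho_3\}\le1/4$ and $g=\lfloor\min\{1/(4\tau),\sqrt K\}\rfloor$. These parameters are admissible, and $g^{-2}\le64\tau^2+4/K$. The bound of Lemma 2 is therefore at most
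$$C\Big(\frac{\mu\tau^4}{K\log^2M}+\frac{\mu m\tau^2}{K^2}\Big),$$
so (2) holds if $c$ is small. Thus $\bar r_T^{\mathsf{TV}}\ge c\min\{1,\rho_3\}$.

The claim follows because $\rho\le\min\{1,\rho_1,\rho_2\}+\min\{1,\rho_3\}$. ∎

*Proof of Theorem 2(b).* The smoothing in Algorithm 1 costs at most $1/T$ per round. The second bound in (7) and Lemma 3 give
$$\bar r_T^{\mathsf{TV}}\le9\rho_1\sqrt{\log K}+1/T\le10\rho_1\sqrt{\log K}.$$

By Cauchy–Schwarz, $\sum_{y\in A}|\Delta(y)|\le(2\sum_{y\in A}\eta(y))^{1/2}$ for every set $A$. Hence
$$\|\Delta\|_1\le\Big(2\sum_{y\notin E}\eta(y)\Big)^{1/2}+\min\Big\{\sum_{y\in E}|\Delta(y)|,\ \Big(2\sum_{y\in E}\eta(y)\Big)^{1/2}\Big\}.$$
Substituting (6) and (7) bounds the right side by a concave increasing function of $D$. By Jensen's inequality and Lemma 3, its average is at most its value at $D=9\sqrt{(\log K)/n}$. Since $T^{-1/2}\le\rho_2$ and $m-1\ge m/2$, this value is at most $C\log^{5/4}(KT)(\rho_2+\rho_3)$. Finally, the TV-risk never exceeds $1$. ∎

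**Remark 2.** The lower bounds use non-interactivity: if the learner could name the important pair, two calls would suffice on our instances. We have not determined the exact logarithmic factors, the trade-off for $M<8K^3$, or the TV-risk with hidden calls.

## A Proof of Lemma 2

**Distances.** The block sizes double every $g$ steps, so $N_\ell a_{\ell-1}=\delta\sum_{k\ge\ell}N_\ell/N_k\le2g\delta$. Hence $p(W)=q(W)\le4g\delta L=4g\tau\le1$, and $p,q$ are distributions.

The difference $\Delta=p-q$ equals $\delta/N_\ell$ on $U_\ell$, equals $-\delta/N_\ell$ on $V_\ell$, and vanishes elsewhere. Thus
$$\|\Delta\|_1=2\tau,\qquad\|\Delta\|_2^2=2\delta^2\sum_\ell\frac1{N_\ell}\le\frac{2\delta^2}K.$$
Cauchy–Schwarz on $W$ gives $4\tau^2\le\mathsf H^2(p,q)\cdot2(p(W)+q(W))\le16g\tau\,\mathsf H^2(p,q)$.

**Tests that know at most one of $p,q$.** Let $u$ be a fixed test and $d$ a fixed vector on $s\ge2$ points. For a uniform permutation $\pi$ of these points,
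$$\operatorname{Var}\sum_yu(y)d(\pi y)=\frac1{s-1}\sum_y(u(y)-\bar u)^2\sum_y(d(y)-\bar d)^2\le2\|d\|_2^2,$$
where bars denote averages. The vector $\Delta$ is uniformly permuted on $W$ and sums to zero. So a fixed test satisfies
$$\mathbb E\langle u,\Delta\rangle^2\le4\delta^2/K.\tag{8}$$

Given $p$, the vector $\Delta$ is permuted uniformly and independently within the level sets of $p$ in $W$. These are $U_1$, the sets $U_{\ell+1}\cup V_\ell$ for $1\le\ell<L$, and $V_L$. The sums of $\Delta$ over them are $\delta$, zero and $-\delta$, respectively. Therefore $\|\mathbb E[\Delta\mid p]\|_1=2\delta$, and a test determined by $p$ satisfies
$$\mathbb E[\langle u,\Delta\rangle^2\mid p]\le4\delta^2+4\delta^2/K\le6\delta^2.\tag{9}$$
The same holds with $q$ in place of $p$.

**Finding the pair.** Let $\omega$ denote the probe's coins. Let $S_0$ be the set it calls when all experts are null. The actual run agrees with this run until it calls $I$ or $J$. Hence
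$$\Pr[S\cap\{I,J\}\ne\emptyset]\le2\,\mathbb E|S_0|/K\le2\mu/K.$$

Let $S_1$ be the set it calls when $p_I=p$ and all other experts are null. If the actual run calls $I$ and later $J$, then $I\in S_0$, $I\in S_1$ and $J\in S_1$. Given $(\omega,I,p,q)$, the sets $S_0,S_1$ are fixed and $J$ is uniform on $K-1$ indices. Adding the symmetric case gives
$$\Pr[I,J\in S\mid p,q]\le2\cdot\frac\mu K\cdot\frac{m-1}{K-1}\le\frac{4\mu(m-1)}{K^2}.\tag{10}$$

**Conclusion.** The event that neither index is called is determined by $(\omega,I,J)$, and so is the test on that event. Thus (8) applies to it. The event that only $I$ is called is determined by $(\omega,I,J,p)$, and so is the test on that event. Thus (9) applies to it, and symmetrically for $J$. If both are called, we use $|\langle u,\Delta\rangle|\le2\tau$. Altogether,
$$\mathbb E\langle u,\Delta\rangle^2\le\frac{4\delta^2}K+\frac{12\mu\delta^2}K+\frac{16\tau^2\mu(m-1)}{K^2}.$$
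The lemma follows from $\mu\ge1$ and $\delta=\tau/(gh)$. ∎

## B Proof of Remark 1

Use the same instance, with $g=1$ and $h$ as in (4). The first inequality in (3) remains valid for hidden calls. We have $|\langle\zeta,\Delta\rangle|\le2\tau(e^\epsilon-1)$, and for fixed $x$ the mean of $|\langle\zeta,\Delta\rangle|$ is $\|Q_x\Delta\|_1$. Hence
$$\mathsf{KL}(Q_xp,Q_xq)\le10\epsilon\tau\|Q_x\Delta\|_1.$$

Split $Q_x$ into four sub-probability kernels $Q^B$ according to $B=S\cap\{I,J\}$. The proof of (10) applies to the mechanism run on any fixed label, so
$$\mathbb E\|Q^{\{I,J\}}\Delta\|_1\le8\tau\mu(m-1)/K^2.$$

Each other kernel $Q^B$ is determined by $(I,J)$ and at most one of $p,q$. So is the least measure $\lambda$ satisfying $Q^B(\cdot|y)\le\lambda$ for all $y$. Privacy gives $\lambda\le e^\epsilon Q_x(\cdot|y_0)$, so $\lambda$ has mass at most $e$. At each report, the densities of the measures $Q^B(\cdot|y)$ with respect to $\lambda$ form a test. By (8) and (9), $\mathbb E\|Q^B\Delta\|_1\le e\sqrt6\,\delta$.

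The expected divergence of all $T$ reports is therefore at most
$$C\epsilon T\tau^2\Big(\frac{\mu(m-1)}{K^2}+\frac1{\log M}\Big).$$
When $\log M\ge T$, this is at most $1/10$ for $\tau=c\min\{1,K/\sqrt{\epsilon T\mu(m-1)}\}$. The two-point argument in Lemma 1 now gives risk at least $cT\tau$. ∎

## C Proof of Lemma 4

Assume $i\ne j$, since otherwise there is nothing to prove. Put $p_+=\max\{p_i,p_j\}$, $p_-=\min\{p_i,p_j\}$, and
$$\nu(y)=\frac{|\{k:p_k(y)\ge p_+(y)\}|}K\ge\frac1K,\qquad E=\{y:4(m-1)\nu(y)\le1\}.$$
Call a label $y$ *light* if $Tp_+(y)<\max\{1/M,\max_kp_k(y)/K\}$. Since $\eta\le p_+$, the light labels contribute at most $2/T$ to any sum of $\eta$.

Let $D_{\rm pl},D_{\rm abs},D_{\rm des}$ and $D_r$ be the root mean squares of $\langle u,\Delta\rangle$ under the plain contest, the absolute contest, the design test and the relative contest of size $r$. Then
$$D^2=\frac\mu{4m}\big(D_{\rm pl}^2+D_{\rm abs}^2+D_{\rm des}^2\big)+\sum_r\frac{D_r^2}{8rR}.\tag{11}$$

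**A bound for every contest.** Let $\psi^{(k)}$ be $\psi_1$ with $k_1$ set to $k$. By independence of the signs and symmetry of the $r$ entries,
$$\mathbb E\langle u,\Delta\rangle^2=\frac rK\sum_k\mathbb E\langle\psi^{(k)},\Delta\rangle^2\ge\frac r{2K}\big(\mathbb E\langle\psi^{(i)}-\psi^{(j)},\Delta\rangle\big)^2.\tag{12}$$
By monotonicity, every term $(\psi^{(i)}(y)-\psi^{(j)}(y))\Delta(y)$ is nonnegative. If the other $r-1$ entries all have likelihood below $p_+(y)$, this term is at least $(\phi_y(p_+)-\phi_y(p_-))|\Delta(y)|$. That event has probability $(1-\nu(y))^{r-1}$ and is independent of the score. Therefore
$$\sum_y(1-\nu(y))^{r-1}\,\mathbb E[\phi_y(p_+)-\phi_y(p_-)]\,|\Delta(y)|\le\Big(\frac{2K}r\,\mathbb E\langle u,\Delta\rangle^2\Big)^{1/2}.\tag{13}$$
We also use the elementary inequality
$$\log_+a-\log_+a'\ge1-a'/a\qquad(a\ge e,\ 0\le a'\le a).\tag{14}$$

**Labels outside $E$.** These exist only if $m\ge2$, and they satisfy $\nu(y)>1/(4m)$. Assign to such a label the largest power of two $r\le\min\{m/2,1/\nu(y)\}$. Then $1/16\le r\nu(y)\le1$, so in the relative contest of size $r$,
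$$(1-\nu(y))^{r-1}\ge1/e,\qquad\Pr[b(y)\ge p_+(y)]\ge1-e^{-1/16}\ge1/17.$$
If $y$ is not light and $b(y)\ge p_+(y)$, then $e\le eTKp_+(y)/b(y)\le eTK$. In that case (14) gives
$$(\phi_y(p_+)-\phi_y(p_-))|\Delta(y)|\ge\eta(y)/\log(eTK).$$
Apply (13) for each $r$, keeping only the labels assigned to $r$. The non-light labels outside $E$ then contribute at most
$$17e\log(eTK)\sqrt{2K}\sum_r\frac{D_r}{\sqrt r}\le68e\,R\log(eTK)\sqrt K\,D,$$
by Cauchy–Schwarz and (11). This proves the first bound in (6).

**The absolute contest.** For $y\in E$ we have $(1-\nu(y))^{m-1}\ge3/4$. If $y$ is not light, then $eTMp_+(y)\ge e$. By (13), (14) and (11), the non-light labels in $E$ contribute at most
$$\tfrac43\log(eTM)\sqrt{2K/m}\,D_{\rm abs}\le4\log(eTM)\sqrt{K/\mu}\,D.$$
This proves the second bound in (6).

**The plain contest.** Let $m\ge2$, and let $\mathcal G$ be the event that $j$ occurs among $k_2,\dots,k_m$. Then $\Pr[\mathcal G]\le(m-1)/K$. On $\mathcal G$, the function $\psi^{(i)}$ vanishes wherever $\Delta\le0$.

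Take $y\in E$ with $\Delta(y)>0$. Counting only the outcomes in which $j$ occurs exactly once,
$$\Pr[\mathcal G,\ \psi^{(i)}(y)=1]\ge\frac{m-1}K\Big(1-\nu(y)-\frac1K\Big)^{m-2}\ge\frac{m-1}K(1-2\nu(y))^{m-2}\ge\frac{m-1}{2K}.$$
The equality in (12) and Cauchy–Schwarz now give
$$D_{\rm pl}^2\ge\frac mK\cdot\frac{\big(\mathbb E[\langle\psi^{(i)},\Delta\rangle\mathbf 1_{\mathcal G}]\big)^2}{\Pr[\mathcal G]}\ge\frac{m(m-1)}{4K^2}\Big(\sum_{y\in E}\max\{\Delta(y),0\}\Big)^2.$$
Exchanging $i$ and $j$ gives the same bound for the negative part of $\Delta$. With (11), this proves the first bound in (7).

**The design test.** Both $i$ and $j$ are called with probability at least $m(m-1)/K^2$. By (5), $D_{\rm des}^2\ge m\|\Delta\|_1^2/K^2$. With (11), this proves the second bound in (7). ∎

## D Proof of Lemma 5

Write $(v,v')=\frac1N\sum_yv(y)v'(y)$ and $\tilde u(y)=\frac12(u(y,1)-u(y,-1))$. Then $|\tilde u|\le1$ and $\langle u,p_i-p_j\rangle=(\tilde u,v_i-v_j)$. With $z_k=\xi_k\sin\theta_{\gamma_k}$, we have
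$$v_k=\cos\alpha\,\cos\theta_{\gamma_k}-\beta z_k.\tag{15}$$

**Separation.** By (15),
$$\mathsf{TV}(p_I,p_J)=\frac\beta N\sum_y|\sin\theta_0(y)|\,\mathbf 1\{\xi_I(y)\ne\xi_J(y)\}.$$
This variable is at most $\beta$ and has mean $\beta/\pi$. It is therefore at least $\beta/10$ with probability at least $1/\pi-1/10>1/5$.

Let $\mathbb E_{ij}$ denote expectation given $(I,J)=(i,j)$, and let $\mathbb E_0$ denote expectation when no color is reset. For $A\subseteq[K]$, let $\Pi_A$ be the partition of $A$ by color.

**Near orthogonality.** Under $\mathbb E_0$, consider the $3K$ vectors $\cos\theta_a$ for $a\in[2K]$ and $z_k$ for $k\in[K]$. Given the colors, the inner product of any two of them is an average of $N$ independent centered variables bounded by one. Let $F$ be the Frobenius norm of the off-diagonal part of their Gram matrix. Then $\mathbb E_0F^2\le9K^2/N=9/K$. Since $\mathbb E_0|S|^2\le K\mu$, we get
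$$\mathbb E_0[1+F]\le4,\qquad\mathbb E_0[|S|(1+F)]\le\mu+3\sqrt\mu\le4\mu.\tag{16}$$

The Gram matrix has operator norm at most $1+F$. So the squared inner products of $\tilde u$ with the $3K$ vectors sum to at most $1+F$. Different blocks of $\Pi_S$ have different colors, and (15) gives
$$\sum_{i:\{i\}\in\Pi_S}(\tilde u,v_i)^2\le1+F,\qquad\sum_{i\ne j:\{i,j\}\in\Pi_S}(\tilde u,v_i-v_j)^2\le4\beta^2(1+F).\tag{17}$$
Here and below, sums over $i\ne j$ are over ordered pairs.

**Change of measure.** Fix $A$. Let $\Psi\ge0$ be a function of the probe's coins $\omega$ and of $\vartheta_A=(\vartheta_k)_{k\in A}$. We claim that
$$\mathbb E_{ij}\Psi\le4|A|\Lambda^2\,\mathbb E_0\big[\Psi\,\mathbf 1\{\{i,j\}\in\Pi_A\}\big]\qquad\text{if }i,j\in A,\tag{18}$$
$$\mathbb E_{ij}\Psi\le2\Lambda\,\mathbb E_0\big[\Psi\,\mathbf 1\{\{i\}\in\Pi_A\}\big]\qquad\text{if }i\in A,\ j\notin A.\tag{19}$$

Given $\Pi_A$, the law of $\vartheta_A$ is the same in both experiments. The colors of $A\setminus\{i,j\}$ also have the same law. In the planted experiment, $A\cap\{i,j\}$ is always a block.

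In the unplanted experiment, condition on the colors of $A\setminus\{i,j\}$. At least $|A|$ of the colors $1,\dots,2|A|$ are unused, and each has probability at least $1/(2|A|\Lambda)$. So $\{i,j\}$ is a block with conditional probability at least $1/(4|A|\Lambda^2)$ in the first case. In the second case, $\{i\}$ is a block with conditional probability at least $1/(2\Lambda)$. This proves (18) and (19).

Even for an adaptive probe, the event $\{S=A\}$ and the test on that event are functions of $(\omega,\vartheta_A)$. We may therefore include $\mathbf 1\{S=A\}$ in $\Psi$ and sum over $A$.

**Both members called.** By (18), (17) and (16),
$$\sum_{i\ne j}\mathbb E_{ij}\big[(\tilde u,v_i-v_j)^2\,\mathbf 1\{i,j\in S\}\big]\le16\Lambda^2\beta^2\,\mathbb E_0[|S|(1+F)]\le64\Lambda^2\mu\beta^2.\tag{20}$$

**One member called.** Suppose $i\in A$ and $j\notin A$. In the planted experiment, $\vartheta_j=\vartheta_i+\alpha(\xi_j-\xi_i)$. The pair $(\xi_i,\xi_j)$ is independent of $(\omega,\vartheta_A)$, because $\theta_0$ is uniform.

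Given $(\omega,\vartheta_A)$, the coordinates of $v_i-v_j$ are therefore independent and bounded by $2\beta$. The conditional mean of $v_j$ is $\frac12(1+\cos2\alpha)v_i=(1-\beta^2)v_i$. Hence, on $\{S=A\}$,
$$\mathbb E_{ij}\big[(\tilde u,v_i-v_j)^2\mid\omega,\vartheta_A\big]\le\beta^4(\tilde u,v_i)^2+4\beta^2/N.$$
By (19), (17) and (16),
$$\sum_{i\ne j}\mathbb E_{ij}\big[(\tilde u,v_i)^2\,\mathbf 1\{i\in S,\ j\notin S\}\big]\le8\Lambda(K-1).\tag{21}$$
The case in which only $j$ is called is symmetric.

**Neither member called.** Given $(\omega,\vartheta_A)$ with $i,j\notin A$, the coordinates of $v_i-v_j$ are independent and centered. The conditional second moment is at most $4\beta^2/N$.

Combining the cases and averaging over the $K(K-1)$ ordered pairs, (20) and (21) yield
$$\mathbb E\langle u,p_I-p_J\rangle^2\le\frac{16\Lambda\beta^4}K+\frac{128\Lambda^2\mu\beta^2}{K^2}+\frac{4\beta^2}{K^3}.$$
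Since $\Lambda,\mu\ge1$, this proves the lemma. ∎
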